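# ATTAINABLE EFFICIENCY BOUNDS FOR LOCALLY ADAPTIVE MATCHING DESIGNS

Claude

*Autonomous unpublished manuscript*

SUMMARY

Under adaptive matching, whether a unit is enrolled or treated can depend on which other units were sampled near it. Van der Laan, Balzer and Petersen (2012) showed that the information bound for the average treatment effect then depends on the design only through an averaged propensity score. We study when this bound is attainable and what replaces it otherwise. The design is known, outcomes are binary, the covariate density on $[0,1]^d$ is positive and $\gamma$-Hölder, and the outcome regressions are $\beta$-Hölder. For designs that are asymptotically local at scale $n^{-1/d}$ and satisfy a positivity condition, we define bounds $V_0\le V_1\le\cdots$, starting from the information bound. We prove that the local asymptotic minimax variance is exactly $V_K$ when $\beta+K\gamma<d/2<\beta+(K+1)\gamma$. The conditions hold for greedy matching in any dimension and for sorted pairs on the line, with a caliper of order $n^{-1/d}$. For these designs root-$n$ estimation is possible for all $\beta,\gamma>0$, but if $\beta+\gamma<d/2$ no estimator attains the information bound at every distribution. An explicit lower bound, growing factorially in $K$, holds for every pair matching algorithm that uses such a caliper.

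*Keywords and phrases:* Adaptive matching, Bhattacharyya bound, caliper, canonical gradient, dependent treatment allocation, local asymptotic minimax risk, Poisson process.

## 1 Introduction

When each unit in a trial is randomized with a known probability that depends only on its own covariates, one set of weights serves two purposes. Inverse probability weights remove bias without any smoothness assumption (Robins and Ritov, 1997). The same weights appear in the efficient influence curve.

The two purposes separate when allocation depends on the whole sample. Suppose that an investigator samples $n$ communities, pairs similar ones, discards those without an acceptable partner, and randomizes within the remaining pairs. One could weight a unit by the inverse of its assignment probability given all $n$ covariates, but this probability may be zero. One could instead use its assignment probability given only its own covariates.

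Van der Laan, Balzer and Petersen (2012), hereafter VBP, proved that the second probability, averaged over units, is the one that enters the canonical gradient. Their Theorem 1 treats dependent allocation and their Theorem 5 treats discarded units. They also constructed a targeted estimator and proved its asymptotic normality under high-level conditions on the stability of the design and on estimation of the averaged probability. This leaves open whether the bound is attainable without those conditions.

The difficulty is that the averaged probability is unknown even when the design is known. It depends on the covariate density at the matching distance $h\asymp n^{-1/d}$, and a region of that size holds only a few observations. At this scale the density can have undetermined features of size $h^\gamma$, and the regression can have features of size $h^\beta$. Together they produce bias terms of order $h^{\beta+k\gamma}$, $k=1,2,\ldots$. We show that every term larger than $n^{-1/2}$ must be cancelled, and we compute the exact cost in variance.

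### 1.1 Organization of article

Section 2 defines the estimation problem. Section 3 introduces the bounds $V_K$ and states the lower bound. Section 4 constructs an estimator, and Section 5 shows that it attains the bound. Section 6 applies the results to caliper matching. Proofs of the theorems are in the Appendix.

### 1.2 Novel contributions of this article

Efficiency bounds for dependent designs have been developed since VBP by Armstrong (2022), Bai et al. (2023), and Li and Simchi-Levi (2026), the last again in terms of an averaged propensity score. These are first-order bounds. We give bounds that are strictly larger for standard matching algorithms, together with an estimator that attains them.

Information bounds are known to be unattainable in some rough models (Ritov and Bickel, 1990; Robins et al., 2008, 2009). In those examples the root-$n$ rate is lost. Here the rate survives and the optimal constant changes with smoothness.

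Several of our tools are borrowed.

- The weight equation is a higher-order orthogonality condition in the basis of Bhattacharyya (1946). Related constructions appear in Waterman and Lindsay (1996), Mackey et al. (2018), and most closely Bonhomme et al. (2024). Our version concerns a Poisson process with infinite-dimensional intensity.
- Undersmoothed nuisance estimates from separate samples follow Newey and Robins (2018). The Taylor correction follows Koltchinskii and Li (2023).
- Priors made of random bumps follow Robins et al. (2009). Aronow and Lopatto (2026) also absorb signed corrections into a prior on a rough design density, and reweight that prior to cancel its random total mass.

## 2 Definition of Statistical Estimation Problem

### 2.1 Observed data

Let $(W_i,Y_i(0),Y_i(1))$, $i=1,\ldots,n$, be i.i.d., where $W_i$ has density $f$ on $[0,1]^d$ and $Y_i(a)\in\{0,1\}$. Write
$$Q_a(w)=E\{Y(a)\mid W=w\},\qquad \sigma_a^2=Q_a(1-Q_a),\qquad \tau=Q_1-Q_0 .$$
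Labels $A^n\in\{0,1,*\}^n$ are drawn from a known distribution $g^n(\cdot\mid W^n)$, independently of the counterfactuals given $W^n$. The label $*$ means that the unit is discarded. We observe $W^n$, $A^n$, and $Y_i=Y_i(A_i)$ whenever $A_i\ne *$.

### 2.2 Likelihood and statistical model

The likelihood of $\theta=(f,Q_0,Q_1)$ is
$$g^n(A^n\mid W^n)\prod_i f(W_i)\prod_{i:A_i\ne *}Q_{A_i}(W_i)^{Y_i}\{1-Q_{A_i}(W_i)\}^{1-Y_i}.$$
Fix $\beta,\gamma>0$. Let $C^s$ be the Hölder space on the closed cube, based on derivatives up to order $\lceil s\rceil-1$. The model $\Theta$ consists of all $\theta\in C^\gamma\times C^\beta\times C^\beta$ with $f>0$, $\int f=1$ and $0<Q_a<1$. It carries the Hölder norm topology. We call a subset *bounded* if the norms are bounded on it and $f,Q_a,1-Q_a$ are uniformly bounded away from zero.

#### 2.2.1 Local models for the treatment mechanism

Let $1/h$ be an integer with $nh^d\to\lambda\in(0,\infty)$. Put $B_r=[-r,r+1)^d$ and $r_n=\lceil\log^2n\rceil$. The *cell* with integer index $c$ is $h(c+B_0)$, and its *window* is $h(c+B_{r_n})$. For a unit $i$ in cell $c$, define its position and its neighbors by
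$$X_i=W_i/h-c,\qquad \omega_i=\{W_j/h-c:j\ne i\}\cap B_{r_n}.$$
A family of cells is *separated* if their indices are at sup-distance at least $5r_n$ from each other and from the vertices of $[0,1/h]^d$. A *box* is a bounded box with integer vertices that contains $B_0$. We write $P_\nu,E_\nu$ for the law and expectation of a Poisson process $\omega$ with intensity $\nu$. The letter $\mu$ denotes a constant intensity.

A *local rule* is a pair of measurable functions $g_a(x,\omega)\in[0,1]$, $a=0,1$, of $x\in B_0$ and a finite set $\omega\subset\mathbb R^d$. We require that $g_a^r=g_a(x,\omega\cap B_r)$ converge in $L^1(P_\mu)$ to a limit $g_a^\infty$, uniformly in $x$ and locally uniformly in $\mu>0$.

We use three conditions. The first two are required uniformly over densities with values in $[1/R,R]$, for each $R$.

**Domination (D).** For $a=0,1$,
$$\sup_{0\le F\le1}\ \frac1nE\sum_i\{1(A_i=a)-g_a(X_i,\omega_i)\}F(W_i,\omega_i)\to0 .$$

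**Locality (L).** Each cell has a Markov kernel that labels its units given the points in its window, assigning $a$ to unit $i$ with probability $g_a(X_i,\omega_i)$. For a separated family, consider the joint law of the points in its windows and the labels in its cells. Uniformly over families, this law is within $O(1/n)$ in total variation of the law obtained by applying the kernels independently.

**Positivity (P$_K$).** For $\mu$ in any compact subset of $(0,\infty)$, there is $c_0>0$ such that
$$E_\mu\{g_a(x,\omega\cap B)q^2\}\ge c_0E_\mu q^2$$
for all $a$, $x$, boxes $B$ and $q\in\mathcal P_K(B)$.

Here $\mathcal P_K(B)$ is the space of *polynomials of degree at most $K$*,
$$q(\omega)=\sum_{k=0}^K\ \sum^{\ne}_{y_1,\ldots,y_k\in\omega\cap B}u_k(y_1,\ldots,y_k),$$
with symmetric kernels $u_k\in L^2(B^k)$ and sums over distinct points. Condition (P$_0$) is positivity of the averaged assignment probability. If $g_a$ is bounded away from zero, (P$_K$) holds for every $K$.

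Condition (L) implies (D), and also (D) with the sign reversed. Indeed, the sum in (D) over one cell has mean zero under the kernel and is bounded by the cell count. Its true mean is therefore $O(n^{-1/2})$, apart from $O(r_n^d)$ cells near the vertices.

### 2.3 Target statistical parameter

The target is $\Psi(\theta)=\int\tau f$. As is usual in local asymptotic minimax theory, we measure the risk of a possibly randomized estimator $T$ by
$$\mathcal R_n^M(T,\theta)=E_\theta\min\{n(T-\Psi(\theta))^2,M\},$$
and let $M\to\infty$ after $n\to\infty$.

## 3 A hierarchy of lower bounds for the target parameter

Define
$$v_{a,K}(x,\mu)=\sup_r\ \sup_{q\in\mathcal P_K(B_r)}E_\mu(2q-g_a^\infty q^2),$$
$$V_K(\theta)=\operatorname{Var}\tau(W)+\sum_{a=0}^1E\Big\{\sigma_a^2(W)\int_{B_0}v_{a,K}(x,\lambda f(W))\,dx\Big\}.\tag{3.1}$$
These bounds are nondecreasing in $K$.

**The first bound.** We have $v_{a,0}=1/E_\mu g_a^\infty$. The variance of the canonical gradient of VBP, multiplied by $n$, is
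$$\operatorname{Var}\tau(W)+\sum_aE\frac{\sigma_a^2(W)}{\bar g_n(a\mid W)},\qquad \bar g_n(a\mid w)=\frac1n\sum_iP(A_i=a\mid W_i=w).$$
Under (L), the two-sided form of (D) and Poisson approximation give $\bar g_n(a\mid w)-E_{\lambda f(w)}g_a^\infty\to0$ in $L^1$, with $x$ the position of $w$ in its cell. So their bound converges to $V_0$ whenever $\bar g_n$ is bounded away from zero.

**The later bounds.** Suppose $E_\mu g_a^\infty>0$. The first-order condition at the constant $q=1/E_\mu g_a^\infty$ shows that
$$v_{a,K}=v_{a,0}\iff g_a^\infty\text{ is uncorrelated with all polynomials of degree at most }K.\tag{3.2}$$
Polynomials are dense in $L^2(P_\mu)$, so $v_{a,K}\uparrow E_\mu(1/g_a^\infty)$. The hierarchy thus runs from the inverse of the mean assignment probability to the mean of its inverse.

**Theorem 1.** *Assume (D), and let $K\ge0$ satisfy $\beta+K\gamma<d/2$. For every $\theta\in\Theta$, every neighborhood $U$ of $\theta$ and every $M>0$,*
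$$\liminf_{n\to\infty}\ \inf_T\ \sup_{\theta'\in U}\mathcal R_n^M(T,\theta')\ \ge\ \Big\{\frac1{V_K(\theta)}+\frac{40}M\Big\}^{-1}.$$

The bound also restricts what can happen at fixed distributions.

**Corollary 1.** *Under the conditions of Theorem 1, let $T_n$ be any sequence of estimators. For all $\theta$ outside a meagre subset of $\Theta$, and hence for a dense set of $\theta$, the following holds: if $\sqrt n\{T_n-\Psi(\theta)\}$ converges in distribution under $\theta$, its limit has second moment at least $V_K(\theta)$.*

*Proof.* For positive integers $M,m$ and rational $v$, the set $\{\theta:\mathcal R_n^M(T_n,\theta)\le v\text{ for all }n\ge m\}$ is closed. The union of the boundaries of these sets is meagre. If $\theta$ is outside this union and $\limsup_n\mathcal R_n^M(T_n,\theta)<v$, then $\theta$ is interior to one of the sets. Theorem 1 then gives $v\ge\{1/V_K(\theta)+40/M\}^{-1}$. Let $M\to\infty$. Density follows because $\Theta$ is open in a complete metric space. □

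## 4 An estimator with polynomial weights

Fix $K$ with $\beta+(K+1)\gamma>d/2$.

**Weights.** For an intensity $\nu$ on a box $B$, let $H_a(x,\nu)\in\mathcal P_K(B)$ solve
$$E_\nu\{g_a(x,\omega)H_a(x,\nu)\,q\}=E_\nu q\quad\text{for all }q\in\mathcal P_K(B).\tag{4.1}$$
For $K=0$ this is the inverse averaged propensity score, as in the clever covariate of VBP. For larger $K$ the weight depends on the unit's neighbors. An error in $\nu$ then affects the bias only at order $K+1$.

**Blocks and classes.** Let $\ell=\lceil n^\kappa\rceil$ and $\Delta=\ell h$. Take $\kappa>0$ so small that, for large $n$,
$$\Delta^{\beta\wedge\gamma}\le\ell^{-d/2},\qquad \sqrt n\,\Delta^{\beta+(K+1)\gamma}\le n^{-\kappa}.\tag{4.2}$$
Partition the cube into rectangular blocks with sides of between $\ell$ and $2\ell$ cells. Omit the cells whose indices are within $5r_n$ of a vertex.

For a block $b$ and a residue $z\in(\mathbb Z/15r_n\mathbb Z)^d$, let $b_z$ be the union of its remaining cells with index congruent to $z$. Let $z'$ and $z''$ be $z$ shifted by $5r_n$ and $10r_n$ in the first coordinate. Units in $b_z$ use a density estimate from $b_{z'}$ and a regression estimate from $b_{z''}$.

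**Nuisance estimators.** Let $w_b$ be a corner of $b$. Let $p(w)$ be the vector of monomials in $(w-w_b)/\Delta$ of degree at most $\lceil\beta\vee\gamma\rceil$. Define $\hat Q_a$ by least squares regression of $Y$ on $p(W)$ among the units in $b_{z''}$ with label $a$.

Choose an integer $m$ with $\kappa d(m+1)\ge2$. Assign units independently and uniformly to groups $0,\ldots,m$, and put
$$\hat f_j(w)=\frac{m+1}n\,p(w)^\top\Big(\int_{b_{z'}}pp^\top\Big)^{-1}\sum_{i\in\text{group }j,\ W_i\in b_{z'}}p(W_i).$$
For a cell $c$ of $b_z$, let $\hat\nu_j(y)=nh^d\hat f_j(h(c+y))$, on the box of those $y\in B_{r_n}$ for which $h(c+y)$ lies in the cube. With $D^j$ the $j$-th derivative in $\nu$, put
$$\hat H_a(x)=\sum_{j=0}^m\frac1{j!}D^jH_a(x,\hat\nu_0)[\hat\nu_1-\hat\nu_0,\ldots,\hat\nu_j-\hat\nu_0].\tag{4.3}$$
Any quantity that is not well defined is set to zero.

**Estimator of the target parameter.** Summing over units in the remaining cells, define
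$$\psi_n=\frac1n\sum_i\sum_a(2a-1)\Big[\hat Q_a(W_i)+1(A_i=a)\,\hat H_a(X_i)(\omega_i)\{Y_i-\hat Q_a(W_i)\}\Big].$$

## 5 Theorem establishing attainment of the bound

**Theorem 2.** *Assume (L), (P$_K$) and $\beta+(K+1)\gamma>d/2$. Then $V_K$ is finite and continuous on $\Theta$. Uniformly over each bounded subset of $\Theta$,*
$$\sqrt n\{\psi_n-\Psi(\theta)\}=Z_n+o_P(1),\qquad E_\theta Z_n=0,\qquad E_\theta Z_n^2\le V_K(\theta)+o(1).$$

The truncated loss is bounded and Lipschitz, so the two theorems give the following.

**Corollary 2.** *Assume (L), (P$_K$) and $\beta+K\gamma<d/2<\beta+(K+1)\gamma$. For every nonempty bounded open $U\subset\Theta$,*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_T\sup_{\theta\in U}\mathcal R_n^M(T,\theta)=\sup_{\theta\in U}V_K(\theta),$$
*and the same holds with $\limsup$. In particular, shrinking $U$ to $\theta$ gives the local asymptotic minimax variance $V_K(\theta)$.*

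## 6 Randomized trials with caliper matching

Let $N(x,\omega)$ be the number of points of $\omega$ within Euclidean distance 1 of $x$. Then $N(X_i,\omega_i)$ counts the other units within distance $h$ of unit $i$. Under $P_\mu$, $N$ is Poisson with mean $\mu$ times the volume of the unit ball. We consider three designs.

**Design 1 (isolated units).** Labels are independent given $W^n$, with probabilities $g_a=\frac12\{1-\vartheta_a1(N=0)\}$. Here $0<|\vartheta_a|\le1$ and $\vartheta_0+\vartheta_1\ge0$. If $\vartheta_0=\vartheta_1=1$, isolated units are discarded. If $\vartheta_1=-\vartheta_0\in(0,1)$, nobody is discarded and all assignment probabilities are bounded away from zero.

**Design 2 (greedy pairs).** Repeatedly pair the two closest unpaired units while their distance is at most $h$. Discard the remaining units and randomize by a fair coin in each pair. The local rule is $1/2$ if this algorithm, run on $\omega\cup\{x\}$ with caliper 1, pairs $x$, and is zero otherwise.

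**Design 3 (sorted pairs).** Let $d=1$ and let $n$ be even. Pair the units of ranks $2j-1$ and $2j$, which minimizes the total distance. Discard pairs farther apart than $h$ and randomize by a fair coin in the others. The local rule is
$$g_a=\tfrac14\,1\{\omega\cap[x-1,x)\ne\emptyset\}+\tfrac14\,1\{\omega\cap(x,x+1]\ne\emptyset\}.$$

In Design 3, enrollment depends on the parity of a unit's rank and hence on distant units. The local rule averages over this parity. Thus the long-range dependence acts like external randomization, and only the dependence on neighbors raises the bound.

**Theorem 3.**

*(a) Designs 1–3 satisfy (L), and (P$_K$) for every $K$. For each of them, $V_1>V_0$ throughout $\Theta$.*

*(b) For Design 1,*
$$v_{a,K}=2\Big\{1+\frac{\vartheta_aP_\mu(N=0)}{1-\vartheta_aP_\mu(N\le K)}\Big\},$$
*which is strictly increasing in $K$.*

*(c) Consider any algorithm that forms pairs at distance at most $h$, discards unpaired units, and randomizes by a fair coin in each pair. If $\beta+K\gamma<d/2$, the conclusions of Theorem 1 and Corollary 1 hold with*
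$$v_{a,K}=2\Big\{1+\frac{P_\mu(N=0)}{P_\mu(N>K)}\Big\}\tag{6.1}$$
*in (3.1).*

Part (c) needs no locality, so it covers optimal matching in every dimension. If $s=E_\mu N$, the ratio in (6.1) is at least $e^{-s}(K+1)!/s^{K+1}$. Table 1 gives some values.

| $E_\mu N$ | $K=0$ | $K=1$ | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|---|---|
| 1 | 3.16 | 4.78 | 11.16 | 40.75 | 203.0 |
| 2 | 2.31 | 2.46 | 2.84 | 3.89 | 7.14 |

Table 1: The variance multiplier (6.1). It is exact when only isolated units are discarded, as in Design 1, and is a lower bound for all caliper pair matching algorithms.

For Designs 1–3, therefore, root-$n$ estimation is possible for all $\beta,\gamma>0$. The variance $V_0$ is attainable if $\beta+\gamma>d/2$. If $\beta+\gamma<d/2$, no estimator attains it at every $\theta$.

This does not contradict the asymptotic normality theorem of VBP, which has additional hypotheses. It shows that a known design and a consistent outcome regression do not suffice for efficiency, whatever estimator is used. For their main example, pair matching without discards, $g_a\equiv1/2$ and all the $V_K$ coincide.

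## 7 Summary

For asymptotically local designs satisfying positivity, the variance of the canonical gradient is the first member of a sequence of exact bounds. Smoothness determines which member applies. In a matched trial, discarding units that lack a close partner can therefore cost much more than the averaged enrollment probability suggests.

Some questions remain open. When $\beta+k\gamma=d/2$ for an integer $k\ge1$, our results only place the minimax variance between $V_{k-1}$ and $V_k$. The estimator uses $\beta$ and $\gamma$ and was built to establish attainability; we have not studied its finite-sample behavior. For optimal matching in dimension $d\ge2$, only the lower bound is proved.

## A Appendix: Proof of Theorem 1

We construct a one-parameter family of mixtures whose score weights each residual by a prescribed polynomial of the unit's neighbors.

**Test functions.** Fix an integer $\ell$, the cube $S=[0,\ell)^d$, and a smooth $\varphi$ with $\int f\varphi=0$. For $j=1,\ldots,J$, fix an arm $a_j$, a degree $k_j\le K$, a continuous function $\alpha_j$ on $[0,1]^d$, and smooth functions $\phi_j,\chi_j$ compactly supported in the interior of $S$. Put
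$$q_a(w,x,\omega)=\sum_{j:a_j=a}\alpha_j(w)\phi_j(x)\sum^{\ne}_{y_1,\ldots,y_{k_j}\in\omega}\chi_j(y_1)\cdots\chi_j(y_{k_j}).\tag{A.1}$$
Extend $g_a^\infty$ to $x\in S$ by invariance under joint integer shifts of $x$ and $\omega$. Let $\mathbb E$ average over $w\sim f$, $x$ uniform on $S$, and $\omega\sim P_{\lambda f(w)}$. Define
$$b=\int f\varphi\tau+\sum_a\mathbb Eq_a,\qquad \mathcal I=\int f\varphi^2+\sum_a\mathbb E\frac{g_a^\infty q_a^2}{\sigma_a^2(w)}.$$
Suppose $b>0$ and let $t_0=\sqrt M/(2b)$. All estimates below are uniform in $|t|\le t_0$.

**The prior.** Cover all but a volume $O(h)$ of the cube by disjoint tiles $T=w_T+hS$ made of cells. On $T$, regard $\phi_j,\chi_j$ as functions of $(w-w_T)/h$. Put $\epsilon=h^\gamma/\log n$ and $\delta=h^\beta/\log n$. By assumption, $\sqrt n\,\delta\epsilon^K\to\infty$.

Each tile receives indices $(j,l)\in\{1,\ldots,J\}\times\{-K,\ldots,K\}$ and a sign $\varsigma$. On that tile set
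$$\xi=l\epsilon\chi_j,\qquad \eta_a=\varsigma\delta\phi_j1(a=a_j).$$
Both vanish outside the tiles. With $u=t\varphi/\sqrt n$ and $Z=1+\int f\xi$, define $\theta'$ by
$$f'=\frac{f(1+u+\xi)}Z,\qquad Q_a'=Q_a+\frac{(2a-1)\eta_a}{1+\xi}.$$
The Hölder distance from $\theta'$ to $\theta$ is $O(1/\log n)$, so $\theta'\in U$ for large $n$.

Give the indices the independent uniform law, reweighted in proportion to $(Ze^{1-Z})^n$. This factor is at most one. Under the uniform law, $Z-1$ has mean zero and variance $O(\epsilon^2/n)$, so the factor tends to one in probability. The reweighted law therefore has density at most $1+o(1)$.

Given the indices, let the signs be independent with means
$$t\,\frac{J(2K+1)\,\alpha_j(w_T)\,d_{k_j,l}\,e^{l\epsilon m_{T,j}}}{\sqrt n\,\delta\epsilon^{k_j}},\qquad m_{T,j}=n\int_Tf\chi_j .$$
Here $d_{k,l}=(-1)^{k-l}\binom kl$ for $0\le l\le k$, and $d_{k,l}=0$ otherwise. These means tend to zero uniformly, so the prior is well defined for large $n$.

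**The target.** Direct expansion gives
$$\Psi(\theta')-\Psi(\theta)=Z^{-1}\int f\,[u\tau+\xi\{\tau-\Psi(\theta)\}+\eta_0+\eta_1]+O(\delta/\sqrt n).$$
Before reweighting, the tiles are independent and the integral has variance $O((\epsilon^2+\delta^2)/n)$. Its mean is
$$\frac t{\sqrt n}\Big[\int f\varphi\tau+\sum_T\sum_j\alpha_j(w_T)\Big(\frac{e^{\epsilon m_{T,j}}-1}\epsilon\Big)^{k_j}\int_Tf\phi_j\Big].$$
The bracket tends to $b$. Indeed, $m_{T,j}=\lambda f(w_T)\int_S\chi_j+o(1)$, and the inner sum in (A.1) has Poisson mean $(\mu\int_S\chi_j)^{k_j}$. Hence, also after reweighting,
$$\sqrt n\{\Psi(\theta')-\Psi(\theta)\}=bt+o_P(1).\tag{A.2}$$

**The mixture likelihood.** Put $e_i=(2A_i-1)\{Y_i-Q_{A_i}(W_i)\}/\sigma_{A_i}^2(W_i)$, with $e_i=0$ for discarded units. A subscript $i$ on a function denotes evaluation at $W_i$. Define
$$\Lambda_{T,j}(z,y)=\prod_{i\in T}(1+u_i+z\chi_{j,i})\Big\{1+\frac{y\,\phi_{j,i}1(A_i=a_j)e_i}{1+z\chi_{j,i}}\Big\}.$$
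The design cancels from the likelihood ratio of $\theta'$ to $\theta$, and the reweighting cancels its factor $Z^{-n}$. Moreover, $e^{n(1-Z)}=\prod_Te^{-l\epsilon m_{T,j}}$. Up to a constant free of $t$, the mixture therefore has likelihood ratio
$$\prod_{i\text{ outside the tiles}}(1+u_i)\prod_TL_T,\qquad L_T=\operatorname{Av}\big\{e^{-l\epsilon m_{T,j}}\Lambda_{T,j}(l\epsilon,\varsigma\delta)\big\},$$
where Av averages over uniform $(j,l)$ and then over the sign.

The score for $t$ has two parts. Differentiating the sign probabilities gives $n^{-1/2}\sum_TS_T/L_T$, where
$$S_T=\sum_j\frac{\alpha_j(w_T)}{2\delta\epsilon^{k_j}}\sum_ld_{k_j,l}\{\Lambda_{T,j}(l\epsilon,\delta)-\Lambda_{T,j}(l\epsilon,-\delta)\}.$$
Differentiating $u$ gives the posterior mean of $G=n^{-1/2}\sum_i\varphi_i/(1+u_i+\xi_i)$.

**The first part of the score.** Under the mixture, outcomes in different tiles are independent given $(W^n,A^n)$. Since $E_\theta\{\Lambda_{T,j}(z,y)\mid W^n,A^n\}$ does not depend on $y$, each $S_T/L_T$ has conditional mean zero. The first part thus has second moment $n^{-1}\sum_TE(S_T/L_T)^2$ and is orthogonal to functions of $W^n$.

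The $j$-th finite difference in $S_T$ is an average of $\partial_y\partial_z^{k_j}\Lambda_{T,j}$ over $|y|\le\delta$ and $0\le z\le K\epsilon$. When $u=0$,
$$\Lambda_{T,j}(z,y)=\prod_{i\in T}\{1+z\chi_{j,i}+y\phi_{j,i}1(A_i=a_j)e_i\}.$$
Let $N_T$ be the number of units in $T$. Near zero, derivatives of order at most $K+2$ in $z,y$ and the $u_i$ are bounded by $C^{N_T+1}$. Also $L_T$ lies between $\{1-o(1)\}^{N_T+1}$ and $\{1+o(1)\}^{N_T+1}$. It follows that
$$\Big|\frac{S_T}{L_T}-\sum_{i\in T}\sum_a1(A_i=a)q_{a,i}e_i\Big|\le o(1)\,C^{N_T+1}.$$
Here $q_{a,i}$ is (A.1) evaluated at $w_T$, the rescaled position of $i$, and the other rescaled points of $T$. Set $q_{a,i}=0$ outside the tiles.

The counts $N_T$ have uniformly bounded exponential moments of every order. Given $\theta',W^n,A^n$, the residuals of enrolled units are independent, with means $O(\delta)$ and second moments $\sigma_{A_i}^{-2}(W_i)+O(\delta)$. So the second moment of the first part is
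$$\frac1nE\sum_i\sum_a\frac{1(A_i=a)q_{a,i}^2}{\sigma_a^2(W_i)}+o(1).$$
The variables $q_{a,i}^2$ are uniformly integrable functions of $(W_i,\omega_i)$. By truncation and (D), replacing $1(A_i=a)$ by $g_a(X_i,\omega_i)$ gives an upper bound, up to $o(1)$.

Given $W_i$ away from the boundary, the law of $\omega_i$ is within $o(1)$ in total variation of a Poisson process of intensity $nh^df(W_i)$ on $B_{r_n}$. This follows from (D.1) below, since $f'-f(W_i)$ is polynomially small on the window. By the convergence of $g_a^r$, the second moment is at most $\sum_a\mathbb E(g_a^\infty q_a^2/\sigma_a^2)+o(1)$.

**The second part of the score.** Let $G_0=n^{-1/2}\sum_i\varphi_i-t\int f\varphi^2$. Given $\theta'$, the difference $G_0-G$ has variance $o(1)$ and mean
$$t(Z^{-1}-1)\int f\varphi^2+\sqrt n\,Z^{-1}\int f\varphi\xi .$$
This mean tends to zero in $L^2$ under the prior. The second part is therefore $G_0+o_{L^2}(1)$, and $EG_0^2\to\int f\varphi^2$. Since $G_0$ is a function of $W^n$, the Fisher information of the mixture is at most $\mathcal I+o(1)$.

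**The risk bound.** Give $t$ the density $t_0^{-1}\cos^2\{\pi t/(2t_0)\}$ on $[-t_0,t_0]$, whose Fisher information is $\pi^2/t_0^2$. The van Trees inequality (Gill and Levit, 1995) says that every statistic $\hat T$ satisfies
$$E(\hat T-bt)^2\ge\frac{b^2}{\mathcal I+o(1)+\pi^2/t_0^2}.$$
Given an estimator of $\Psi$, center it at $\Psi(\theta)$, multiply by $\sqrt n$, and project onto $[-bt_0,bt_0]$ to obtain $\hat T$. The projection does not increase the squared error for $bt$, and makes it at most $M$. By (A.2) and $4\pi^2<40$, the left side in Theorem 1 is at least $(\mathcal I/b^2+40/M)^{-1}$.

**Choice of test functions.** When $2b-\mathcal I>0$, we have $b>0$ and $\mathcal I/b^2\le1/(2b-\mathcal I)$. It remains to make $2b-\mathcal I$ approach $V_K(\theta)$. Letting $\varphi$ approach $\tau-\Psi(\theta)$ gives the term $\operatorname{Var}\tau(W)$.

Enumerate a countable set of polynomials, starting with zero, that is dense in every $\mathcal P_K(B_r)$. At each $(w,x)$ with $x\in B_0$, take the best of the first $k$ in the definition of $v_{a,K}(x,\lambda f(w))$, and multiply it by $\sigma_a^2(w)$. By monotone convergence, the averages of $2q_a-g_a^\infty q_a^2/\sigma_a^2$ increase to the arm-$a$ term of (3.1) as $k\to\infty$.

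For fixed $k$, these polynomials use one box $B_r$. Translate them to the cells $c+B_0$ with $c+B_r\subset S$, and use zero on the other cells of $S$. This multiplies the average by $(1-2r/\ell)^d$, which tends to one as $\ell\to\infty$.

Finally, the average is continuous in the $L^2$ norm of the kernels, taken over all their variables. By polarization, kernels of the form (A.1) are dense in that norm. □

## B Appendix: Proof of Theorem 2

Finiteness and continuity of $V_K$ follow from Lemma D.3 and dominated convergence. Fix a bounded subset of $\Theta$. We write $\lesssim$ for an inequality that holds uniformly up to a constant times a power of $\log n$.

For a cell $c$, put $\nu_c(y)=nh^df(h(c+y))$. For a unit in that cell, put $H_{a,i}=H_a(X_i,\nu_c)(\omega_i)$. In block $b$ we apply Appendix D with $\mu=nh^df(w_b)$, and write $\|\cdot\|$ for the $L^2(P_\mu)$ norm. This is permitted because $\|\nu_c-\mu\|_\infty$ is polynomially small.

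**The remainder.** Fix an arm $a$. Replacing $(\hat H_a,\hat Q_a)$ by $(H_a,Q_a)$ changes the contribution of cell $c$ to $n\psi_n$ by, up to sign,
$$U_c=\sum_{i\in c}\Big[1(A_i=a)(\hat H_{a,i}-H_{a,i})\{Y_i-Q_a(W_i)\}+\{1-1(A_i=a)\hat H_{a,i}\}(\hat Q_a-Q_a)(W_i)\Big].$$
Fix a residue $z$ and put $U_b=\sum_{c\subset b_z}U_c$. There are $O(r_n^d)$ residues, so the total remainder is $o_P(\sqrt n)$ once we show
$$P\Big(\Big|\sum_bU_b\Big|>n^{1/2-\kappa/4}\Big)\lesssim n^{-\kappa/2}.\tag{B.1}$$

The cells with residues $z,z',z''$ form a separated family, and their windows occupy at most half of the cube. By (L) and (D.1), it suffices to prove (B.1) when the covariates form a Poisson process of intensity $nf$ and the kernels are applied independently. In that model, the data attached to different cells are independent.

**The density estimates.** Let $L=\{\ell/(15r_n)\}^d$. Each of $b_z,b_{z'},b_{z''}$ has of order $L$ cells. These cells become equidistributed in $b$, so the average of $pp^\top$ over each set has eigenvalues bounded away from zero.

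The $\hat f_j$ are i.i.d., and their mean $\bar f$ is the polynomial projection of $f$ on $b_{z'}$. Taylor approximation and Rosenthal's inequality give, on the windows of the cells of $b$ and for every $k$,
$$\|\bar f-f\|_\infty\le C\Delta^\gamma,\qquad E\|\hat f_j-\bar f\|_\infty^k\le C_kL^{-k/2}.$$
Replace $\hat f_0$ by $\bar f$ when $\|\hat f_0-\bar f\|_\infty>L^{-1/4}$. This event has probability $O(n^{-3})$, so doing this in every block does not affect (B.1).

Let $\bar\nu$ be the intensity corresponding to $\bar f$. Given $\hat\nu_0$, the mean of (4.3) is the Taylor polynomial of $H_a(x,\cdot)$ at $\hat\nu_0$, evaluated at $\bar\nu$. Put $\zeta=\sup_{c,x}\|\hat H_a(x)-H_a(x,\nu_c)\|$. Lemma D.2 and (4.2) give
$$E\zeta^2\lesssim L^{-1},\qquad \|E\hat H_a(x)-H_a(x,\bar\nu)\|\lesssim L^{-(m+1)/2}\lesssim n^{-1}.$$
The last assertion of that lemma then yields
$$\big|1-E_{\nu_c}\{g_a\,E\hat H_a(x)\}\big|\lesssim\Delta^{(K+1)\gamma}+n^{-1}.\tag{B.2}$$

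**The regression estimates.** By (P$_K$) with $q=1$ and Lemma D.1, the expected Gram matrix of the regression has smallest eigenvalue at least $2c_1L$, for some $c_1>0$. The Gram matrix is a sum over independent cells. By Rosenthal's inequality, its smallest eigenvalue is below $c_1L$ with probability $O(n^{-3})$. On that event replace $\hat Q_a$ by $Q_a$.

Off that event, compare the fitted coefficients with those of the Taylor polynomial of $Q_a$. The approximation error is at most $C\Delta^\beta$ times the number of units in $b_{z''}$ divided by $L$. The noise has conditional mean zero and variance $O(1/L)$. With $\zeta'=\sup_b|\hat Q_a-Q_a|$, the supremum being over the block, we obtain
$$E\zeta'^2\le C/L,\qquad \sup_b|E\hat Q_a-Q_a|\le C\Delta^\beta.\tag{B.3}$$

**Bounding the remainder.** The estimates $\hat H_a$ and $\hat Q_a$ are independent. Given both, the $U_c$ are independent, and Mecke's formula gives
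$$E(U_c\mid\hat H_a,\hat Q_a)=\int_{B_0}\big[1-E_{\nu_c}\{g_a\hat H_a(x)\}\big](\hat Q_a-Q_a)(h(c+x))\,\nu_c(x)\,dx .$$
This is $O(\zeta\zeta')$, because $E_{\nu_c}\{g_aH_a(x,\nu_c)\}=1$.

Lemma D.1 gives $E_{\nu_c}\{(1+|\omega|)q^2\}\lesssim\|q\|^2$ for polynomials $q$ of degree at most $K$. The Cauchy–Schwarz inequality and Mecke's formula therefore give
$$E(U_c^2\mid\hat H_a,\hat Q_a)\lesssim\zeta^2+\zeta'^2(1+\zeta^2).$$
Summing the conditional variances and squaring the conditional mean shows that $EU_b^2\lesssim1$. By (B.2), (B.3) and (4.2),
$$|EU_b|\lesssim L\Delta^\beta\{\Delta^{(K+1)\gamma}+n^{-1}\}\le L(n^{-1/2-\kappa}+n^{-1}).$$
The $U_b$ are independent and their number is $\lesssim n/L$. Hence $E(\sum_bU_b)^2\lesssim n^{1-\kappa}$, and Chebyshev's inequality proves (B.1).

**The leading term.** Return to the true experiment. For the cells of residue $z$, let $G_z$ be the event that the true law in (L) has density at most $1+n^{-1/2}$ relative to the kernel law. This event depends only on $(W^n,A^n)$, and (L) gives $P(G_z^c)=O(n^{-1/2})$. Define
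$$\sqrt n\,Z_n=\sum_{i=1}^n\{\tau(W_i)-\Psi(\theta)\}+\sum_z1_{G_z}\sum_{i\in\cup_bb_z}\sum_a(2a-1)1(A_i=a)H_{a,i}\{Y_i-Q_a(W_i)\}.$$
The omitted cells hold $O_P(r_n^d)$ units, so $\sqrt n\{\psi_n-\Psi(\theta)\}=Z_n+o_P(1)$. The residuals are independent and centered given $(W^n,A^n)$. Thus $EZ_n=0$ and
$$EZ_n^2\le\operatorname{Var}\tau(W)+(1+n^{-1/2})\sum_aE\{g_a(X_1,\omega_1)H_{a,1}^2\sigma_a^2(W_1)\}.$$
By (D.1), the conditional mean of $g_aH_{a,1}^2$ given $W_1$ is at most $\{1+o(1)\}E_{\nu_c}\{g_aH_a(X_1,\nu_c)^2\}$. By Lemmas D.1 and D.2, this is bounded. When the window lies inside the cube, it equals $v^{r_n}(X_1,\mu)+o(1)$, with $v^r$ as in Lemma D.3. The other cells have total volume $o(1)$. Lemma D.3 now gives $EZ_n^2\le V_K(\theta)+o(1)$. □

## C Appendix: Proof of Theorem 3

**Locality.** For Design 1, (L) holds exactly. The local rules of Designs 1 and 3 have bounded range, so they converge as required.

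For Design 2 we use descending chains, as in Daley and Last (2005). Join points at rescaled distance at most 1; ties have probability zero. An edge belongs to the greedy matching exactly when no shorter adjacent edge does. The partner of $x$ is therefore determined by the edges reachable from $x$ through adjacent edges of decreasing length.

After erasing loops, any point reached in this way is joined to $x$ by a path with decreasing edge lengths. The expected number of such paths with $r$ edges is at most $C^r/r!$, for both the sample and the Poisson process. If there is none, the partner of $x$ is unchanged by deleting points outside $B_r$. This proves convergence of the local rule. It also proves (L), with error at most $nC^{r_n}/r_n!$, for the kernel that runs the design on the window alone.

For Design 3, let the kernel toss a fair coin for the parity of the number of units to the left of the window, and then apply the design. Its assignment probabilities are $g_a$.

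A separated family of $J$ windows leaves $J+1$ gaps, each of length at least $2r_nh$. Condition on the points in the windows. The remaining $n'$ points fall in the gaps with multinomial probabilities $p_j$. Except on an event of probability $e^{-c_1r_n}$, $n'$ is at least half its mean, and then $n'p_j\ge c_1r_n$ for all $j$.

For nonempty $S\subset\{1,\ldots,J\}$, put $p_S=\sum_{j\in S}p_j$. The corresponding Fourier coefficient of the law of the gap parities has absolute value
$$|1-2p_S|^{n'}\le e^{-2n'p_S}+e^{-2n'(1-p_S)}.$$
The sum over $S$ is at most $2\{(1+e^{-2c_1r_n})^{J+1}-1\}=O(1/n)$. So the first $J$ parities, and hence their partial sums modulo two, are within $O(1/n)$ in total variation of independent fair bits. This is (L).

**Positivity.** Fix $x$, a box $B$ and $q\in\mathcal P_K(B)$, and restrict $\omega$ to $B$. Let $N^*=|\omega\cap B_1|$ and $G=\{\omega:g_a(x,\omega)\ge1/4\}$. By Lemma D.1, there is a constant $N_0$ with
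$$E_\mu\{q^21(N^*>N_0)\}\le\tfrac12E_\mu q^2 .$$
We claim that each $\omega\notin G$ with $N^*\le N_0$ admits sets $D_0,\ldots,D_K\subset B_0$, of volume bounded below, with this property: for $y_j\in D_j$ and every nonempty $S\subset\{0,\ldots,K\}$, the configuration $\omega\cup y_S$ lies in $G$.

For Designs 1 and 3, take each $D_j$ to be the part of $B_0$ within distance 1 of $x$.

For Design 2, put $\Lambda=10^{K+2}$. Among the $N_0+1$ shells $s<|y-x|\le\Lambda s$ with $s=\Lambda^{-l}/2$, $1\le l\le N_0+1$, one contains no point of $\omega$. For this $s$, take
$$D_j=\{y\in B_0:10^{j+1}s\le|y-x|\le2\cdot10^{j+1}s\}.$$
With or without the added points, the points within distance $s$ of $x$ first pair among themselves, leaving at most one. Since $\omega\notin G$, the one left is $x$. The innermost added point is closer to $x$ than either of them is to any other remaining point. So it is paired with $x$, and the claim holds.

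Each term of $q$ omits at least one of $y_0,\ldots,y_K$. Hence $\sum_S(-1)^{|S|}q(\omega\cup y_S)=0$, where the sum includes the empty set. Solving for $q(\omega)$ and averaging over $y_j\in D_j$ gives
$$q(\omega)^2\le C\sum_{S\ne\emptyset}\int_{B_0^S}(1_Gq^2)(\omega\cup y_S)\,dy_S .$$
The configurations on the right have at most $N_0+K+1$ points in $B_1$. Mecke's formula therefore gives $E_\mu\{q^21_{G^c}1(N^*\le N_0)\}\le CE_\mu(1_Gq^2)$. Thus $E_\mu q^2\le CE_\mu(g_aq^2)$, which is (P$_K$).

**Strict increase from $V_0$ to $V_1$.** For a small ball $D$ centered at $x$, Mecke's formula gives
$$\operatorname{Cov}_\mu(g_a^\infty,|\omega\cap D|)=\mu\int_DE_\mu\{g_a^\infty(x,\omega\cup\{y\})-g_a^\infty(x,\omega)\}\,dy .$$
The integrand is $\vartheta_aP_\mu(N=0)/2$ in Design 1 and $e^{-\mu}/4$ in Design 3. In Design 2, $x$ and $y$ are paired with probability tending to one as $y\to x$, whereas $E_\mu g_a^\infty\le P_\mu(N>0)/2<1/2$. The covariance is thus nonzero in each case, and (3.2) completes part (a).

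**The formula in (b).** If $q$ has degree at most $K$, then $E_\mu(q\mid N)$ is an ordinary polynomial in $N$ of degree at most $K$. By Jensen's inequality, it suffices to optimize over such polynomials.

Let $s=E_\mu N$, and define the Charlier polynomials $C_k$ by
$$e^{-sz}(1+z)^N=\sum_{k\ge0}z^k(s^k/k!)^{1/2}C_k(N).$$
The product of the left sides at $z$ and $z'$ has mean $e^{szz'}$, so the $C_k$ are orthonormal. Also $C_0=1$ and $C_k(0)^2=s^k/k!$.

Put $b_k=e^{-s/2}C_k(0)$ for $0\le k\le K$, so that $b_k^2=P_\mu(N=k)$. In this basis the form $E_\mu(g_aq^2)$ has matrix $(I-\vartheta_abb^\top)/2$, and $E_\mu q$ is the coefficient of $C_0$. Hence $v_{a,K}$ is the $(0,0)$ entry of the inverse matrix, which is
$$2\Big\{1+\frac{\vartheta_ab_0^2}{1-\vartheta_a|b|^2}\Big\}.$$
This proves (b).

**Part (c).** Every such design satisfies $P(A_i=a\mid W^n)\le\frac121\{N(X_i,\omega_i)>0\}$. So (D) holds with the rule of Design 1 for $\vartheta_0=\vartheta_1=1$, and (b) gives (6.1). □

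## D Appendix: Relevant Poisson process theory

We use two standard facts (Last and Penrose, 2017, Chapters 4 and 18). The first is Mecke's formula: for nonnegative or integrable $F$,
$$E_\nu\sum^{\ne}_{y_1,\ldots,y_k\in\omega}F(y,\omega\setminus\{y_1,\ldots,y_k\})=\int E_\nu F(y,\omega)\prod_j\nu(y_j)\,dy .$$
The second, a consequence of the chaos expansion, is that polynomials of all degrees on boxes are dense in $L^2(P_\mu)$. Each $\mathcal P_K(B)$ is closed, because inclusion–exclusion recovers the kernels from the values of $q$ on sets of at most $K$ points.

Let a region have probability $p$ under $f$, with $p$ bounded away from one. Among $n'\in\{n-1,n\}$ independent draws, consider the points falling in that region. At a configuration of $k$ points, their law has the following density relative to the Poisson process of intensity $nf$:
$$\frac{P\{\mathrm{Poi}(n-np)=n'-k\}}{P\{\mathrm{Poi}(n)=n'\}}\le\frac{1+o(1)}{\sqrt{1-p}}.\tag{D.1}$$
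The inequality follows from Stirling's formula. If $p\to0$, it also gives convergence in total variation.

Below, $\mu$ ranges over a compact subset of $(0,\infty)$. For a bounded, possibly complex $\nu$ on $B$, put
$$L_\nu=e^{-\int_B(\nu-\mu)}\prod_{y\in\omega\cap B}\frac{\nu(y)}\mu,\qquad E_\nu F=E_\mu(FL_\nu).$$

**Lemma D.1.** *For boxes $D\subset B$ and $q\in\mathcal P_K(B)$,*
$$E_\mu(q^2\mid|\omega\cap D|=k)\le C|D|^{1/2}(k+|D|)^{2K}E_\mu q^2 .$$
*If $\|\nu-\mu\|_\infty\le\rho\le1/|B|$, then $E_\mu(q^2|L_\nu-1|)\le C\rho|B|^{2K+2}E_\mu q^2$.*

*Proof.* The function $q^2$ is a sum over tuples of at most $2K$ distinct points, with integrable kernels. So the conditional expectation is a polynomial in $k$ of degree at most $2K$, nonnegative at nonnegative integers. Each of the $2K+1$ integers starting at $\lfloor\mu|D|\rfloor$ has probability at least $c_1|D|^{-1/2}$. At these integers the polynomial is therefore at most $C|D|^{1/2}E_\mu q^2$. Lagrange interpolation proves the first claim.

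With $k=|\omega\cap B|$, we have $|L_\nu-1|\le C\rho(|B|+k)e^{k/(\mu|B|)}$. Applying the first claim with $D=B$ and averaging over $k$ proves the second. □

**Lemma D.2.** *Assume (P$_K$), and put $\rho_n=|B_{r_n}|^{-2K-3}$. For large $n$, let $B\subset B_{r_n}$ be a box and let $\nu,\nu'$ be intensities on $B$ within $\rho_n$ of $\mu$. Then (4.1) has a unique solution. As a map from $L^\infty(B)$ to $L^2(P_\mu)$, it satisfies $\|D^jH_a(x,\nu)\|\le C_j\rho_n^{-j}$ for $j\ge0$. Moreover,*
$$|E_{\nu'}\{g_aH_a(x,\nu)\}-1|\le C(\|\nu'-\nu\|_\infty/\rho_n)^{K+1}.$$

*Proof.* Work on the complex ball of radius $5\rho_n$ about $\mu$. By Lemma D.1, the form $(q,q')\mapsto E_\nu(g_aqq')$ is analytic there and differs from its value at $\mu$ by $o(1)$ in operator norm. By (P$_K$), it has a uniformly bounded inverse. The functional $q\mapsto E_\nu q$ is also bounded and analytic. Hence so is $H_a(x,\cdot)$, and Cauchy's estimates bound its derivatives.

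The function
$$\Phi(z)=E_{\nu+z(\nu'-\nu)}\{g_aH_a(x,\nu)-1\}$$
is bounded and analytic for $|z|<4\rho_n/\|\nu'-\nu\|_\infty$. The $k$-th derivative at zero of the likelihood ratio relative to $P_\nu$ belongs to $\mathcal P_k(B)$. So (4.1) gives $\Phi^{(k)}(0)=0$ for $k\le K$. The Schwarz lemma, applied at $z=1$, proves the last assertion. □

**Lemma D.3.** *Assume (P$_K$), and put $v^r(x,\mu)=\max_{q\in\mathcal P_K(B_r)}E_\mu(2q-g_a^rq^2)$. Then $v^r\le1/c_0$, and for each $x$, $v^r(x,\mu')\to v_{a,K}(x,\mu)$ as $r\to\infty$ and $\mu'\to\mu$. In particular, the convergence is locally uniform in $\mu$ and the limit is continuous in $\mu$.*

*Proof.* By (P$_K$), the maximum and the norm of the maximizer are at most $1/c_0$. For a fixed polynomial $q$, Lemma D.1 and the convergence of the local rule give $E_{\mu'}q\to E_\mu q$ and $E_{\mu'}(g_a^rq^2)\to E_\mu(g_a^\infty q^2)$. This proves the lower limit and shows that positivity also holds for $g_a^\infty$.

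Consequently there is $H$ in the closure of $\bigcup_r\mathcal P_K(B_r)$ such that $E_\mu(g_a^\infty Hq)=E_\mu q$ for all $q$ in that space, and $E_\mu(g_a^\infty H^2)=v_{a,K}$.

Given $\varepsilon>0$, choose a bounded $G$, depending on a bounded region, with $\|G-H\|_{L^2(P_\mu)}\le\varepsilon$. Choose $s$ so large that $G$ depends only on $\omega\cap B_s$ and $\|(g_a^r-g_a^s)G\|_{L^2(P_{\mu'})}\le\varepsilon$ for all $r\ge s$ and $\mu'$ near $\mu$. Then
$$|E_\mu\{(1-g_a^sG)q\}|\le2\varepsilon\|q\|_{L^2(P_\mu)},\qquad q\in\mathcal P_K(B_s).$$
By Lemma D.1, this holds with $3\varepsilon$ when $\mu$ is replaced by a sufficiently close $\mu'$. Conditioning on $\omega\cap B_s$ extends it to all $q\in\mathcal P_K(B_r)$. Since $q^2\ge2Gq-G^2$,
$$E_{\mu'}(2q-g_a^rq^2)\le8\varepsilon\|q\|_{L^2(P_{\mu'})}+E_{\mu'}(g_a^rG^2).$$
Apply this to the maximizer. The upper limit is at most $v_{a,K}+O(\varepsilon)$, and $\varepsilon$ is arbitrary. □
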